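\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cech}{\v{C}ech\ }

\title{A short proof of topological inference for degree-\v{C}ech complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two theorems of Kerber and Razanaparany on recovering the homotopy type of a manifold from the degree-\Cech complex of a sample with uniform noise.
All geometric estimates are derived from the emptiness of tangent balls.
One application of the divergence theorem bounds the volume of a ball from both sides, and the existence of an admissible degree already makes the sample dense enough.
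As a result, both theorems hold without their hypothesis on the sample size and without their lower bound on the radius.
\end{abstract}

\section{Introduction}
\emph{Topological inference} asks what a finite sample reveals about the topology of the shape it was drawn from.
For a dense sample on or near a manifold, Niyogi, Smale, and Weinberger~\cite{nsw} showed that a union of balls of suitable radius has the correct homotopy type.
A single distant outlier destroys this conclusion.
The \emph{degree-\Cech complex} guards against outliers by discarding every point that has too few neighbors.

Kerber and Razanaparany~\cite{kr} recently gave explicit ranges of the radius and the degree for which this works with high probability under uniform background noise.
Their proof combines the reconstruction theorem of Attali et al.~\cite{attali}, a coverage theorem and a lower volume bound from~\cite{nsw}, and an upper volume bound.
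The last of these rests in turn on the variation of tangent spaces~\cite{nsw} and on the injectivity of the projection to a tangent space~\cite{acc}.
We know of no other proof.

\paragraph{Contribution.}
We prove both main theorems of~\cite{kr}, with the same intervals for the degree and the same probability, without invoking any of these results.
The proof consists of three short lemmas and a count of neighbors.
From outside, it uses Federer's basic facts on the nearest point map, the divergence theorem and coarea formula, Hoeffding's inequality, and the Nerve Theorem.

The statements become simpler as well.
Each theorem in~\cite{kr} assumes an explicit lower bound on the number of points and a lower bound on the radius.
We need neither.

\paragraph{Related work.}
The plan of removing points of low degree and reconstructing from the rest goes back at least to Balakrishnan et al.~\cite{bal}, and we share it with~\cite{kr}.
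Retracting a union of balls along normal segments is the method of~\cite{nsw}.
Our Lemma~\ref{lem:retract} is a variant of the argument of Attali et al.~\cite[Theorem~3]{attali}, which we prove in full.

Our volume estimate is the computation behind the monotonicity formula of geometric measure theory~\cite{allard}, \cite[\S 17]{simon}; the reach lets us run it in both directions.
Two-sided estimates of this kind are also available through the exponential map and comparison geometry~\cite[Lemma~A.3]{bh}, \cite[Corollary~3.4]{gs}, and a sharp version of our bound on the total volume is in~\cite[Proposition~B.5]{ak}.
Computing the expected uncovered volume by Fubini's theorem is a classical device in random coverings~\cite{robbins}.

\section{Overview of our approach}
\label{sec:overview}

\paragraph{The point sample.}
We work in the model of~\cite{kr}.
Throughout, $M\subset[0,1]^d$ is a smooth compact $m$-dimensional submanifold without boundary, with reach $\tau\in(0,\infty)$ and uniform probability measure $\mu$.
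For $w\in[0,1)$, a \emph{$w$-sample} $P$ consists of $n$ independent points, counted with multiplicity: $\lceil(1-w)n\rceil$ \emph{inliers} with law $\mu$, and $\lfloor wn\rfloor$ \emph{outliers} that are uniform in $[0,1]^d$.
We write $I$ for the set of inliers and $v_j$ for the volume of the $j$-dimensional unit ball.
We fix $\delta\in(0,1)$ and abbreviate
\[
N:=(1-w)n,\qquad L:=\log\frac{2n}{\delta},\qquad \kappa:=\frac{v_m}{\Vol(M)}.
\]

\paragraph{Degree-\Cech complexes.}
Let $B(x,r)$ be the closed Euclidean ball, and let $X^r:=\bigcup_{x\in X}B(x,r)$.
Given $c\in(0,1]$ and $r>0$, the \emph{neighbors} of $x\in P$ are the sample points in $B(x,2cr)$, including $x$.
Let $Q\subseteq P$ consist of the points with at least $k$ neighbors.
The \emph{$c$-degree-\Cech complex} $C^{(c)}_{k,r}(P)$ is the nerve of the balls $B(x,r)$ with $x\in Q$, and $C_{k,r}(P):=C^{(1)}_{k,r}(P)$ is the \emph{degree-\Cech complex}.
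By the Nerve Theorem for finitely many closed convex sets~\cite{nerve}, this nerve is homotopy equivalent to $Q^r$.

\paragraph{Our approach for $c<\frac12$.}
For suitable $\eps$ and $h$, the set $Q^r$ deformation retracts onto $M$ as soon as three events occur:
\begin{enumerate}
\item[(i)] every point of $M$ is within distance $\eps$ of an inlier;
\item[(ii)] every inlier belongs to $Q$;
\item[(iii)] no outlier at distance more than $h$ from $M$ belongs to $Q$.
\end{enumerate}
The two ends of the interval for $k$ are designed to give (ii) and (iii).
We observe that the upper end also gives (i).
It has the form $Np-\sqrt{NL/2}$, where $p$ is roughly the measure of a ball of radius $R=2cr$.
It is positive only if $2p^2N>L$.
But $2p^2$ is at most the measure of a ball of radius about $R^2/\tau$, so there are enough inliers to cover $M$ at that scale.

\begin{theorem}\label{thm:one}
Let $P$ be a $w$-sample of $M$, let $c\in(0,\frac12)$, and let $0<r\le\frac{5(1-2c)}{6}\tau$.
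Suppose that the integer $k$ satisfies
\[
1+wnv_d(2cr)^d+\sqrt{\frac{wnL}{2}}
\;<\;k\;\le\;
N\kappa\Big(\frac{47cr}{24}\Big)^m-\sqrt{\frac{NL}{2}}.
\]
Then with probability at least $1-\delta$, the complex $C^{(c)}_{k,r}(P)$ is homotopy equivalent to $M$.
\end{theorem}

\paragraph{Extension to $c=1$.}
For $c=1$, an outlier that has to be discarded may have inliers among its neighbors.
Counting them requires an upper bound on volumes.
In our proof, this bound comes from the same identity as the lower bound.

\begin{theorem}\label{thm:two}
Let $P$ be a $w$-sample of $M$ and let $0<r\le\frac{\tau}{60}$.
Suppose that the integer $k$ satisfies
\[
1+wnv_d(2r)^d+N\kappa\Big(\frac{91r}{50}\Big)^m+\sqrt{\frac{nL}{2}}
\;<\;k\;\le\;
N\kappa\Big(\frac{47r}{24}\Big)^m-\sqrt{\frac{NL}{2}}.
\]
Then with probability at least $1-\delta$, the complex $C_{k,r}(P)$ is homotopy equivalent to $M$.
\end{theorem}

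\paragraph{Differences to Kerber and Razanaparany~\cite{kr}.}
Theorems~1 and~2 of~\cite{kr} are the statements above under the additional assumptions
\[
r\ge\frac{1-\gamma}{3}\tau
\quad\text{and}\quad
N\ge\frac{8.016^m}{\kappa(1-\gamma)^{2m}\tau^m}
\Big(\log\frac{16.008^m}{\kappa(1-\gamma)^{2m}\tau^m}+\log\frac2\delta\Big),
\]
with $\gamma=2c$ and $\gamma=\frac{49}{50}$, respectively.
We keep two steps of their proof: the use of Hoeffding's inequality, and the recentering of a ball at the nearest point of $M$~\cite[Lemma~9]{kr}.
Three things change.
First, we never project $M$ to a tangent space, so there is no need to show that such a projection is injective, covers a disk, or has controlled Jacobian.
Second, coverage follows from Markov's inequality and the condition on $k$, with no nets, packing numbers, or separate sample size.
Third, we use that the inliers lie exactly on $M$. This allows a much coarser coverage and reduces the conditions for reconstruction to two one-line estimates.

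\paragraph{Outline of the rest of the paper.}
Section~\ref{sec:inference} contains the three lemmas.
Sections~\ref{sec:one} and~\ref{sec:two} deduce Theorems~\ref{thm:one} and~\ref{thm:two}.

\section{Topological inference}
\label{sec:inference}

\paragraph{Tangent balls.}
The \emph{reach} $\tau$ is the largest number such that every $x$ with $\dist(x,M)<\tau$ has a unique nearest point $\pi(x)\in M$.
By~\cite[Theorem~4.8]{federer}, the map $\pi$ is continuous, $x-\pi(x)$ is normal to $M$ at $\pi(x)$, and for every $z\in M$ and every unit normal $\nu$ at $z$,
\begin{equation}\label{eq:ball}
\dist(z+\tau\nu,M)=\tau .
\end{equation}
For $y\in M$, expanding $|y-z\pm\tau\nu|^2\ge\tau^2$ gives Federer's inequality
\begin{equation}\label{eq:fed}
|\langle y-z,\nu\rangle|\le\frac{|y-z|^2}{2\tau}.
\end{equation}
Consequently, for all $s\ge0$,
\begin{equation}\label{eq:pyth}
s^2+\Big(1-\frac s\tau\Big)|y-z|^2\;\le\;|z+s\nu-y|^2\;\le\; s^2+\Big(1+\frac s\tau\Big)|y-z|^2 .
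\end{equation}

\paragraph{Homotopy reconstruction.}
The first lemma explains why the events (i)--(iii) suffice.

\begin{lemma}\label{lem:retract}
Let $0<h<r$ and $\eps>0$ satisfy
\begin{equation}\label{eq:cond}
r^2\le\tfrac56(r-h)\tau
\qquad\text{and}\qquad
2\eps^2\le h(r-h).
\end{equation}
If $Q\subseteq M^h$ and $M\subseteq(Q\cap M)^\eps$, then $Q^r$ deformation retracts onto $M$.
\end{lemma}

\begin{proof}
Scale so that $\tau=1$, and put $u:=r-h$ and $\alpha:=r-u/4$.
From $(r+h)u\le r^2\le\frac56u$ we get $r+h\le\frac56$, so $\pi$ is defined on $Q^r$.
Since $h\alpha\le r^2\le\frac78u$ and $h+\alpha\le\frac56$,
\begin{align}
r^2-\alpha^2&=\tfrac u2\big(h+\tfrac78u\big)\ge\tfrac u2\,h(1+\alpha)\ge(1+\alpha)\eps^2,\label{eq:low}\\
(1-h)^2-(1-\alpha)^2&=\tfrac34u\,(2-h-\alpha)\ge\tfrac78u\ge r^2.\label{eq:high}
\end{align}

Fix $z\in M$ and a unit normal $\nu$ at $z$, and write $x_s:=z+s\nu$.
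Some point of $Q\cap M$ is within distance $\eps$ of $z$.
By \eqref{eq:pyth} and \eqref{eq:low}, its $r$-ball contains $x_s$ for all $s\in[0,\alpha]$.
In particular, $M\subseteq Q^r$.

Now let $\alpha<s<t<1$, and suppose that for some $y\in Q$ the ball $B(y,r)$ contains $x_t$ but not $x_s$.
The function $\lambda\mapsto|x_\lambda-y|^2-(\lambda-s)(\lambda-t)$ is affine.
It exceeds $r^2$ at $s$ and is at most $r^2$ at $t$, so it is less than $r^2$ at $1$.
With \eqref{eq:high}, this gives
\[
|x_1-y|^2<r^2+(1-\alpha)^2\le(1-h)^2 .
\]
As $y\in M^h$, we get $\dist(x_1,M)<1$, contradicting \eqref{eq:ball}.

Hence for each $x\in Q^r$, the segment from $x$ to $\pi(x)$ lies in $Q^r$.
The straight-line homotopy from the identity to $\pi$ is the required deformation retraction.
\end{proof}

\paragraph{Volumes of balls.}
The next lemma contains every estimate on the volume of $M$ that we need.

\begin{lemma}\label{lem:volume}
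For $z\in M$ and $0<s\le\tau$,
\[
\exp\Big(-\frac{ms^2}{4\tau^2}\Big)\le\frac{\Vol(M\cap B(z,s))}{v_ms^m}\le\exp\Big(\frac{ms^2}{2\tau^2}\Big).
\]
Moreover, $\Vol(M)\ge2v_m(\tau/1.3)^m$.
\end{lemma}

\begin{proof}
Assume $\tau=1$ and $z=0$, and consider $f(y):=|y|^2/2$ on $M$.
Its gradient at $y$ is the component of the vector $y$ tangent to $M$.
By \eqref{eq:fed} with base point $y$, the normal component $y^\perp$ has length at most $|y|^2/2$.
If $\sigma$ is a unit speed geodesic with $\sigma(0)=y$, then $\sigma''(0)$ is normal, and applying \eqref{eq:fed} to $\sigma(t)-y$ as $t\to0$ shows that $|\sigma''(0)|\le1$.
Also, $\Delta f(y)$ is the sum of $(f\circ\sigma)''(0)=1+\langle y^\perp,\sigma''(0)\rangle$ over $m$ orthonormal directions.
Therefore
\begin{equation}\label{eq:grad}
|y|^2\Big(1-\frac{|y|^2}{4}\Big)\le|\nabla f|^2\le|y|^2
\qquad\text{and}\qquad
|\Delta f-m|\le\frac{m|y|^2}{2}.
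\end{equation}

In particular, $f$ has no critical point with $0<|y|\le1$.
So for $0<s\le1$, the set $D_s:=M\cap B(0,s)$ is a compact domain with smooth boundary, and its volume $V(s)$ is smooth in $s$.
The divergence theorem and the coarea formula read
\[
\int_{D_s}\Delta f=\int_{\partial D_s}|\nabla f|
\qquad\text{and}\qquad
sV'(s)=\int_{\partial D_s}\frac{s^2}{|\nabla f|}.
\]
By \eqref{eq:grad}, the left side of the first identity lies between $m(1-s^2/2)V$ and $m(1+s^2/2)V$, and its right side lies between $(1-s^2/4)sV'$ and $sV'$.
Thus
\[
m\Big(1-\frac{s^2}{2}\Big)\le\frac{sV'(s)}{V(s)}\le m\,\frac{1+s^2/2}{1-s^2/4}\le m(1+s^2).
\]
In other words, the derivative of $\log\big(V(s)/(v_ms^m)\big)$ lies in $[-ms/2,\,ms]$.
This logarithm tends to $0$ as $s\to0$ because $M$ is smooth, and integration gives both bounds.

For the last claim, take $y,z\in M$ at maximal distance.
Then $y-z$ is normal at $z$, so $|y-z|\ge2$ by \eqref{eq:fed}.
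The open unit balls around $y$ and $z$ are disjoint, whence $\Vol(M)\ge2v_me^{-m/4}$.
Finally, $e^{1/4}<1.3$.
\end{proof}

Since $e^{-1/64}\ge\frac{47}{48}$, the lemma implies
\begin{equation}\label{eq:mass}
\mu(B(z,s))\ge\kappa\Big(\frac{47s}{48}\Big)^m
\qquad\text{for } z\in M,\ 0<s\le\tau/4 .
\end{equation}

\paragraph{Manifold coverage.}
For the rest of the paper, we set
\[
R:=2cr,\qquad p:=\kappa\Big(\frac{47R}{48}\Big)^m,\qquad \eps:=\frac{2.6\,R^2}{\tau}.
\]
The hypotheses of either theorem imply
\begin{equation}\label{eq:common}
R\le\tau/4\qquad\text{and}\qquad 1<k\le Np-\sqrt{NL/2},
\end{equation}
where for Theorem~\ref{thm:one} we use $2c(1-2c)\le\frac14$.

\begin{lemma}\label{lem:cover}
If \eqref{eq:common} holds, then $M\subseteq I^\eps$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
We have $p\le1$ by \eqref{eq:mass}, so $n\ge k\ge2$ and $L>1$.
The bound on $k$ and the bound on $\Vol(M)$ in Lemma~\ref{lem:volume} give, respectively,
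\begin{equation}\label{eq:p}
2p^2N>L>1\qquad\text{and}\qquad 2p\le(1.3R/\tau)^m .
\end{equation}
Let $\eta:=\eps/2\le R$.
By \eqref{eq:mass} and \eqref{eq:p}, every $z\in M$ satisfies
\[
\mu(B(z,\eta))\ge p\,(1.3R/\tau)^m\ge2p^2>\frac LN>\frac1n .
\]
So each $z\in M$ lies in the uncovered set $U:=M\setminus I^\eta$ with probability at most $(1-L/N)^N\le e^{-L}=\frac{\delta}{2n}$.
By Fubini's theorem, $\mathbb E\,\mu(U)\le\frac{\delta}{2n}$.
If some $z\in M$ is not in $I^\eps$, then $M\cap B(z,\eta)\subseteq U$, and so $\mu(U)>\frac1n$.
By Markov's inequality, this has probability at most $\delta/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}
\label{sec:one}

We use Hoeffding's inequality~\cite{hoeffding} in the following form.
If $S$ is a sum of at most $\ell$ independent indicator variables, then each of the events
\[
S>\mathbb ES+\sqrt{\ell L/2}
\qquad\text{and}\qquad
S<\mathbb ES-\sqrt{\ell L/2}
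\]
has probability at most $e^{-L}=\frac{\delta}{2n}$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\gamma:=2c$ and $h:=R=\gamma r$.
The first condition in \eqref{eq:cond} is the hypothesis $r\le\frac56(1-\gamma)\tau$.
The second follows from $\gamma^3(1-\gamma)\le\frac{27}{256}$, because
\[
\frac{2\eps^2}{h(r-h)}=\frac{13.52\,\gamma^3r^2}{(1-\gamma)\tau^2}\le13.52\cdot\frac{25}{36}\cdot\frac{27}{256}<1 .
\]
By Lemma~\ref{lem:retract} and the Nerve Theorem, it suffices to show that the events (i)--(iii) of Section~\ref{sec:overview} hold together with probability at least $1-\delta$.
By Lemma~\ref{lem:cover}, (i) fails with probability at most $\delta/2$.

For (ii), condition on the position of one inlier.
By \eqref{eq:mass}, each of the other $\lceil N\rceil-1\le N$ inliers is its neighbor with probability at least $p$, independently.
Their number $S$ satisfies $1+\mathbb ES\ge Np$.
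By \eqref{eq:common} and Hoeffding's inequality with $\ell=N$, we have $1+S<k$ with probability at most $\frac{\delta}{2n}$.

For (iii), condition on the position $x$ of one outlier, and suppose that $\dist(x,M)>h$.
No inlier is a neighbor of $x$, and each other outlier is one with probability at most $v_dR^d$, independently.
By the lower bound on $k$ and Hoeffding's inequality with $\ell=wn$, the point $x$ has $k$ or more neighbors with probability at most $\frac{\delta}{2n}$.

Summing over the $n$ sample points, the probability that (ii) or (iii) fails is at most $\delta/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
\label{sec:two}

Only the choice of $h$ and the count in (iii) change.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Now $R=2r\le\tau/30$, and we take $h:=0.9\,r$.
The conditions \eqref{eq:cond} hold because $r\le\tau/12$ and $\eps=10.4\,r^2/\tau<r/5$.
Our bounds for (i) and (ii) used only \eqref{eq:common}, so they remain valid.

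For (iii), condition on the position $x$ of one outlier, and suppose that $s:=\dist(x,M)>h$.
If $B(x,2r)$ contains a point $y\in M$, then $s\le\tau/30$, and \eqref{eq:pyth} with $z=\pi(x)$ yields
\[
4r^2\ge0.81\,r^2+\tfrac{29}{30}|y-z|^2,
\qquad\text{that is,}\qquad |y-z|^2\le3.3\,r^2 .
\]
The upper bound of Lemma~\ref{lem:volume} and $r\le\tau/60$ therefore give
\[
\mu(B(x,2r))\le\kappa\big(\sqrt{3.3}\;e^{3.3/7200}\,r\big)^m\le\kappa\,(1.818\,r)^m .
\]
The gap between $1.818$ and $\frac{91}{50}=1.82$ absorbs the rounding of $N$.
Indeed, $m\ge1$ because the interval for $k$ is empty for $m=0$.
So \eqref{eq:p} gives $N>2(30/1.3)^2>1000$, and hence $\lceil N\rceil\le1.001N$.
As $1.001\cdot1.818<1.82$, the number $S$ of neighbors of $x$ other than $x$ itself satisfies
\[
\mathbb ES\le wnv_d(2r)^d+N\kappa\Big(\frac{91r}{50}\Big)^m .
\]
By the lower bound on $k$ and Hoeffding's inequality with $\ell=n$, we have $1+S\ge k$ with probability at most $\frac{\delta}{2n}$.
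The same union bound as before completes the proof.
\end{proof}

\section{Discussion and outlook}

\paragraph{Sample sizes.}
Although Theorems~\ref{thm:one} and~\ref{thm:two} have no separate hypothesis on $n$, they still concern large samples: by \eqref{eq:p}, an admissible $k$ exists only if $N>L/(2p^2)$.
What the proof shows is that coverage costs nothing beyond this.
For $c=1$ and $r=\tau/60$, it works with $\eps\approx\tau/346$, where~\cite{kr} works with $\tau/10000$.
Whether the interval for $k$ is nonempty for large $n$ depends on $w$; this question is studied in~\cite{kr} for curves and surfaces.

\paragraph{Further work.}
The square in $L/p^2$ comes from Hoeffding's inequality, which ignores the small variance of the neighbor counts.
It would be natural to widen the intervals for $k$ with a variance-sensitive inequality.
Coverage would then have to be examined again, since Lemma~\ref{lem:cover} relies on that square.

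\end{document}
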